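# Exact Conditions for Dominance among Vector and Distributional Forecasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krüger and Ziegel (2021) characterized dominance among forecasts of a scalar mean and left the case of predictive distributions open. We give a necessary and sufficient condition that covers vector means and predictive distributions on $\mathbb R^d$, without calibration assumptions. It states that the linear interpolation between the laws of the two forecasts can be realized by a martingale plus an explicit drift. The scores considered satisfy an integrability condition and, for predictive distributions, are continuous in the outcome. We then solve two scenarios explicitly. The scalar criterion, applied to transformations of the outcome, remains exact if both forecasts belong to one location family with nonvanishing characteristic function, or to one sufficiently rich smooth family with compact parameter set. For Gaussian predictive distributions with nonrandom covariance matrices, each with a mean that is jointly Gaussian with the outcome, we determine all dominance relations. In this model, the dominant forecast must be auto-calibrated unless both forecasts have the same joint law with the outcome.

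## 1 Introduction

Many forecasts consist of more than one number. Central banks project several variables at once, and weather services issue entire predictive distributions. Such forecasts are evaluated with consistent scoring functions or proper scoring rules, of which there are infinitely many (Savage, 1971; Gneiting and Raftery, 2007). Different scores represent different users, and they may rank two forecasts differently. A forecast is said to dominate a competitor if none of these scores favors the competitor in expectation (Ehm et al., 2016).

For a scalar mean, dominance is well understood. Every consistent score is a mixture of elementary scores indexed by a threshold; see Schervish (1989) for binary outcomes and Ehm et al. (2016) for real ones. On this basis, Krüger and Ziegel (2021, henceforth KZ) characterize dominance by one inequality per threshold (their Theorem 2.1). For auto-calibrated forecasts, they show that the condition reduces to convex order (their Theorem 3.1). They name distributional forecasts as an open problem.

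The other characterizations that we know of are either one-dimensional or assume calibration. Feng et al. (2025) allow for miscalibration and obtain a dual formula for the largest advantage of one predictor over another, for binary outcomes. Delong and Wüthrich (2026) study calibrated scalar forecasts under subclasses of scores. Calibrated predictive distributions are ordered by the theorem of Blackwell (1953); see DeGroot and Fienberg (1983), Bröcker (2009), Holzmann and Eulert (2014) and, for users with side information, Benyamine et al. (2026).

This paper removes both restrictions at once. The main obstacle is that threshold scores no longer suffice, even in dimension two. We replace them by a condition that is exact in finite and infinite dimensions. We also identify infinite-dimensional settings in which threshold scores do suffice.

Section 2 contains the general characterization. Section 3 treats predictive distributions from a common location family or a common smooth family. Section 4 classifies dominance in the Gaussian model with nonrandom predictive covariance matrices, and Section 5 discusses limitations. The proofs are in the appendix.

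## 2 A Characterization of Dominance beyond the Scalar Mean

Let $\mathcal H$ be a separable Banach space. Equip its dual $\mathcal H^*$ with the $\sigma$-algebra generated by the maps $x\mapsto\langle x,f\rangle$, $f\in\mathcal H$. The forecasts $X_A,X_B$ and the outcome $Y$ are random elements of $\mathcal H^*$ with integrable norms. Two cases are of interest.

* **Vector means.** Here $\mathcal H=\mathcal H^*=\mathbb R^d$.
* **Predictive distributions.** The forecasts are random probability measures $X_j=F_j$ on $\mathbb R^d$, and $Y$ is identified with the point mass $\delta_Y$. Choose a continuous $w\ge1$ with $w(y)\to\infty$ as $|y|\to\infty$, such that $w(Y)$ and $\int w\,dF_j$ are integrable. By tightness, such a $w$ always exists. Let $\mathcal H$ consist of the continuous $f$ for which $f/w$ vanishes at infinity, with norm $\sup|f|/w$.

We consider scores of the form
$$S(x,y)=-\phi(x)-\langle y-x,\phi'(x)\rangle. \tag{1}$$
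Here $\phi:\mathcal X\to\mathbb R$ and $\phi':\mathcal X\to\mathcal H$ are measurable maps on a measurable set $\mathcal X$ that contains both forecasts, and
$$\phi(z)\ge\phi(x)+\langle z-x,\phi'(x)\rangle\qquad\text{for all }x,z\in\mathcal X.$$
For vector means, these are the Bregman scores, up to a term that depends only on $y$. For predictive distributions, they are the measurable proper scoring rules with $S(F,\cdot)\in\mathcal H$: take $\phi'(F)=-S(F,\cdot)$ and $\phi(F)=-\int S(F,y)\,F(dy)$.

We call $S$ *admissible* if $\|\phi'(X_j)\|(1+\|X_j\|+\|Y\|)$ is integrable for $j\in\{A,B\}$. By the subgradient inequality, $S(X_j,Y)$ is then integrable.

**Definition 2.1 (Forecast dominance).** $A$ *dominates* $B$ if $\mathbb E S(X_A,Y)\le\mathbb E S(X_B,Y)$ for every admissible $S$.

Call $\phi$ and its score *regular* if $\phi(x)=\Phi(\langle x,f_1\rangle,\dots,\langle x,f_m\rangle)$ for a smooth, convex and Lipschitz function $\Phi$, with $\phi'=\sum_i\partial_i\Phi\,f_i$. By Lemma A.1, it is enough to check regular scores whose $f_i$ lie in a given dense subset of $\mathcal H$. Hence Definition 2.1 does not depend on $w$.

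The choice $\phi(x)=(\langle x,f\rangle-\theta)_+$ shows that dominance implies the *threshold condition*
$$\psi_A(f,\theta)\ge\psi_B(f,\theta),\qquad \psi_j(f,\theta)=\tfrac12\,\mathbb E\big[(\langle Y,f\rangle-\theta)\mathbf 1(\langle X_j,f\rangle>\theta)\big], \tag{2}$$
for all $f\in\mathcal H$ and $\theta\in\mathbb R$. For a scalar mean, Theorem 2.1 of KZ states that (2) with $f=1$ is equivalent to dominance, so their definition agrees with ours. The equivalence fails in higher dimensions, just as multivariate convex order is not determined by projections (Elton and Hill, 1992).

**Example 2.1.** Let $Y=0\in\mathbb R^2$. Let $X_B$ be uniform on $\{(1,0),(0,1)\}$ and $X_A$ uniform on $\{(0,0),(\frac12,\frac12)\}$. A half-plane containing $(\frac12,\frac12)$ contains $(1,0)$ or $(0,1)$. Hence any half-plane that misses the origin is at least as likely under $B$ as under $A$, which gives (2). However, for
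$$\phi(x)=\max\{|x_1-x_2|,\ \tfrac32(x_1+x_2)-1\},$$
the expected scores are $1/2$ for $A$ and $0$ for $B$. The example can also be read as one about probability forecasts for three categories.

To state a condition that is always exact, let $\mu_j$ be the law of $X_j$, and let $b_j(x)=\mathbb E(Y\mid X_j=x)-x$ be its conditional bias. Set
$$m_t=(1-t)\mu_B+t\mu_A\quad(0\le t\le1),\qquad v_t=b_B\frac{d\mu_B}{dm_t}-b_A\frac{d\mu_A}{dm_t}\quad(0<t<1).$$
We write $\mu\le_{cx}\mu'$ if $\int\phi\,d\mu\le\int\phi\,d\mu'$ for all regular $\phi$. On $\mathbb R^d$, this is the usual convex order.

**Theorem 2.1.** *The following statements are equivalent.*

*(a) $A$ dominates $B$.*

*(b) For all $0\le s<t<1$, we have $m_s\le_{cx}m_{s,t}$, where $m_{s,t}$ is the image of $m_t$ under $x\mapsto x-(t-s)v_t(x)$.*

*(c) On some filtered probability space, there is a progressively measurable process $(Z_t)_{0\le t\le1}$ with $Z_t\sim m_t$ for all $t$, such that*
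$$\langle Z_t,f\rangle-\int_0^t\langle v_r(Z_r),f\rangle\,dr$$
*is a martingale for every $f\in\mathcal H$.*

The process in (c) starts as forecast $B$ and ends as forecast $A$. Its martingale part represents additional information. Its drift corrects the bias of $B$ and introduces the bias of $A$.

If both forecasts are auto-calibrated, that is, $b_A=b_B=0$, then (b) reduces to $\mu_B\le_{cx}\mu_A$. This recovers Theorem 3.1 of KZ and Blackwell's criterion. In that case, the passage from (b) to (c) is the classical construction of martingales with given marginals (Strassen, 1965; Kellerer, 1972; Hirsch and Roynette, 2013). Our proof adapts this construction, using an implicit time step in the spirit of Echeverría (1982).

**Example 2.2.** Let $X_A,X_B\sim\mathcal N(0,\Sigma)$ in $\mathbb R^d$, let $Y$ be square integrable, and suppose that $\mathbb E(Y\mid X_j)=\beta_jX_j$ for matrices $\beta_j$. With $D=\beta_A-\beta_B$, we have $v_t(x)=-Dx$. Then $A$ dominates $B$ if and only if $Q=D\Sigma+\Sigma D^\top$ is positive semidefinite. Quadratic functions $\phi$ show necessity. For sufficiency, the stationary solution of $dZ_t=-DZ_t\,dt+Q^{1/2}dW_t$ with $Z_0\sim\mathcal N(0,\Sigma)$ satisfies (c). This extends Case 4 in Section 4 of KZ to vectors.

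## 3 Forecasts from a Common Parametric Family

Now let $F_j=P_{M_j}$, where $(P_x)_{x\in\Theta}$ is a family of distributions on $\mathbb R^d$ and $M_j$ is a random parameter in $\Theta\subseteq\mathbb R^k$. The joint law of $(M_j,Y)$ is arbitrary, so the family may be misspecified. Write $Kf(x)=\int f\,dP_x$, and let $C_b$ denote the bounded continuous functions on $\mathbb R^d$. We consider two types of families.

* **(L) Location families.** Here $\Theta=\mathbb R^d$, and $P_x$ is the shift by $x$ of a distribution $P$ whose characteristic function $\hat P$ has no zeros.
* **(S) Smooth families.** Here $\Theta$ is a closed ball, and $\{Kf:f\in C_b\}$ is a dense subset of $C^2(\Theta)$.

Type (L) includes normal, Student $t$, Laplace and logistic distributions with fixed scale and shape. Type (S) includes Poisson distributions with means in a compact subinterval of $(0,\infty)$. It also includes every natural exponential family whose support has nonempty interior, provided that $\Theta$ lies in the interior of the natural parameter space. The claims on (S) are checked in Appendix B.

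A continuous function $\chi:\mathbb R^d\to\mathbb C$ with $\chi(0)=0$ and $\chi(-\xi)=\overline{\chi(\xi)}$ is *negative definite* if $\sum_{l,m}c_l\bar c_m\chi(\xi_l-\xi_m)\le0$ whenever $\sum_lc_l=0$. Equivalently, $e^{-\chi}$ is the characteristic function of an infinitely divisible law (Berg and Forst, 1975).

**Theorem 3.1.** *Suppose that both forecasts belong to the same family of type (L) or (S). Then $A$ dominates $B$ if and only if (2) holds for all $f\in C_b$ and $\theta\in\mathbb R$.*

*For type (L), this is further equivalent to negative definiteness of $\Psi_A(E,\cdot)-\Psi_B(E,\cdot)$ for every Borel set $E\subseteq\mathbb R^d$, where*
$$\Psi_j(E,\xi)=\mathbb E\left[\left(\frac{e^{i\xi\cdot(Y-M_j)}}{\hat P(\xi)}-1\right)\mathbf 1(M_j\in E)\right].$$

For these families, $F_A$ thus dominates $F_B$ exactly when $\int f\,dF_A$ dominates $\int f\,dF_B$ as a mean forecast of $f(Y)$, for every $f\in C_b$. In other words, the criterion of KZ carries over to predictive distributions, in contrast to Example 2.1. The second criterion eliminates the test function $f$ and involves only characteristic functions of the forecast errors. It takes a simple form when the forecasts omit a source of uncertainty.

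**Corollary 3.2.** *For a family of type (L), suppose that $Y=M_j+\eta_j+\varepsilon_j$ for $j\in\{A,B\}$, where $\varepsilon_j\sim P$ is independent of $(M_j,\eta_j)$. Then $A$ dominates $B$ if and only if*
$$\mathbb P((M_A,\eta_A)\in C)\le\mathbb P((M_B,\eta_B)\in C)$$
*for every Borel set $C\subseteq\mathbb R^d\times(\mathbb R^d\setminus\{0\})$.*

In particular, if $\eta_A\ne0$ almost surely, dominance forces the two laws to coincide. Making the omitted errors smaller is not enough. For mean forecasts, smaller errors do yield dominance under the conditions of Theorem 5.1 of KZ.

## 4 Dominance of Predictive Distributions under Normality

We next allow the forecasts to come from different families. Let $F_j=\mathcal N(M_j,\Sigma_j)$ on $\mathbb R^d$, where $\Sigma_j$ is nonrandom. Assume that $(M_j,Y)$ is jointly Gaussian for each $j$. Any of the covariance matrices may be singular. Then
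$$Y\mid M_j=x\ \sim\ \mathcal N(g_j(x),\Gamma_j)$$
for an affine map $g_j$ and a nonrandom matrix $\Gamma_j$. Forecast $j$ is auto-calibrated if and only if $g_j(M_j)=M_j$ almost surely and $\Gamma_j=\Sigma_j$.

**Theorem 4.1.** *In this model, $A$ dominates $B$ if and only if at least one of the following conditions holds.*

*(i) $\Sigma_A=\Sigma_B$, and $(M_A,Y)$ has the same law as $(M_B,Y)$.*

*(ii) $A$ is auto-calibrated, and $\Gamma_B-\Gamma_A$ is positive semidefinite.*

Sufficiency follows from a standard garbling argument, so the content of the theorem is necessity. KZ find several Gaussian scenarios in which an uncalibrated mean forecast dominates a different forecast. None of them survives when the same means are issued as Gaussian distributions with nonrandom variances. A result of similar flavor, for updating rules that must respect Blackwell's order across all experiments, is due to Whitmeyer (2024).

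**Example 4.1.** Let $Y=W+\varepsilon$ and $M_j=W+\zeta_j$. Here $W,\varepsilon,\zeta_A,\zeta_B$ are independent centered normal variables, and $0<\mathbb V(\zeta_A)<\mathbb V(\zeta_B)$. By Theorem 5.1 of KZ, $M_A$ dominates $M_B$ as a mean forecast. By Theorem 4.1, there are no variances $\Sigma_A,\Sigma_B$ for which $F_A$ dominates $F_B$, however large $\mathbb V(\zeta_B)$ may be.

## 5 Discussion

Theorem 2.1 characterizes dominance for scalar means, vector means and predictive distributions without assuming calibration. Sections 3 and 4 show that the relation can be much more restrictive for distributions than for means. The scores that rule out dominance in Section 4 oscillate and may be far from those used in practice. This suggests studying dominance under smaller classes of scoring rules.

Our results leave several cases open. We do not treat scoring rules that are discontinuous in the outcome. Gaussian forecasts with random covariance matrices are covered by Theorem 2.1, but we have no explicit classification for them. We also do not develop tests of our conditions from data.

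# Appendix

## A Auxiliary Results

Fix a dense sequence $(e_k)$ in the unit ball of $\mathcal H$. The coordinates $\langle x,e_k\rangle$ identify $\mathcal H^*$ with a Borel subset of $\mathbb R^{\mathbb N}$. Closed balls of $\mathcal H^*$ are compact in this space, and on them the product topology is the weak* topology.

**Lemma A.1.** *Let $\mathcal H_0$ be dense in $\mathcal H$, and let $S$ be admissible. There are regular scores $S_n$, with all $f_i\in\mathcal H_0$, such that $\mathbb ES_n(X_j,Y)\to\mathbb ES(X_j,Y)$ for $j\in\{A,B\}$.*

*Proof.* By dominated convergence, the expectation of a regular score is continuous in $(f_1,\dots,f_m)$. We may therefore take $\mathcal H_0=\mathcal H$.

The function $q(x)=\sum_{k\ge1}2^{-k}(1+\langle x,e_k\rangle^2)^{1/2}$ is strictly convex and has a bounded gradient with values in $\mathcal H$. Replacing $\phi$ by $\phi+\kappa q$ and letting $\kappa\downarrow0$ at the end, we may assume that
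$$\ell_z(x):=\phi(z)+\langle x-z,\phi'(z)\rangle<\phi(x)\qquad\text{for distinct }x,z\in\mathcal X.$$

Define the finite measure $\rho(E)=\sum_j\mathbb E[(1+\|X_j\|+\|Y\|)\mathbf 1(X_j\in E)]$. Fix $x_0\in\mathcal X$ and $R\ge1+\|\phi'(x_0)\|$. By Lusin's theorem, there is a bounded, weak* compact set $L\subseteq\{\|\phi'\|\le R\}$ containing $x_0$ with the following properties: $\phi$ is continuous on $L$, $\phi'$ is continuous from $L$ into $(\mathcal H,\|\cdot\|)$, and $\rho(\{\|\phi'\|\le R\}\setminus L)\le R^{-2}$.

Take a dense sequence $x_0,x_1,\dots$ in $L$. Define the regular functions
$$\phi_n=\frac1n\log\sum_{i=0}^ne^{n\ell_{x_i}},$$
with scores $S_n$. The gradient $\phi_n'(x)$ is an average of the $\phi'(x_i)$, with weights proportional to $e^{n\ell_{x_i}(x)}$.

For $x\in L$, the continuous function $z\mapsto\ell_z(x)$ has its unique maximum over $L$ at $z=x$. Hence $\phi_n(x)\to\phi(x)$. Moreover, the total weight outside any neighborhood of $x$ is eventually at most $(n+1)e^{-cn}$ for some $c>0$. Thus $\phi_n'(x)\to\phi'(x)$ in norm.

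Since $\|\phi_n'\|\le R$ and $0\le\phi_n(x_0)-\phi(x_0)\le1$, we have $|S_n(x,y)|\le CR(1+\|x\|+\|y\|)$, with $C$ independent of $n$ and $R$. Dominated convergence gives
$$\limsup_n\mathbb E|S_n(X_j,Y)-S(X_j,Y)|\le CR\,\rho(L^c)+\mathbb E\big[|S(X_j,Y)|\mathbf 1(X_j\notin L)\big].$$
Admissibility implies $R\,\rho(\|\phi'\|>R)\to0$. Hence the right side vanishes as $R\to\infty$. ∎

**Lemma A.2.** *Let $\nu$ be a finite measure on a Borel set $\Theta\subseteq\mathbb R^k$. Let $(\Delta_x)_{x\in\Theta}$ be a measurable family of signed measures on $\mathbb R^d$ with total variation at most one. Let $\mathcal D\subseteq C_b$ be separable in the supremum norm. Then $\nu$-almost every $x_0$ has the following property.*

*Let $f\in\mathcal D$, and let $h:\Theta\to\mathbb R$ be continuous with*
$$c\min(|x-x_0|^2,1)\le h(x)\le C|x-x_0|^2 \tag{3}$$
*for some $c,C>0$. If $\int_{\{h<\theta\}}\Delta_x(\theta-f)\,\nu(dx)\ge0$ for all small $\theta>0$, then $\Delta_{x_0}(f)\le0$.*

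*Proof.* Let $B_r$ be the closed ball of radius $r$ about $x_0$. By the differentiation theorem for Radon measures (Mattila, 1995, Chapter 2), $\nu$-almost every $x_0$ satisfies
$$\liminf_{r\downarrow0}\frac{\nu(B_r)}{r^k}>0,\qquad \lim_{r\downarrow0}\frac1{\nu(B_r)}\int_{B_r}|\Delta_x(f)-\Delta_{x_0}(f)|\,\nu(dx)=0.$$
The second relation holds simultaneously for a countable dense set of $f$, and hence for all $f\in\mathcal D$.

For each $a>1$, we have $\liminf_{r\downarrow0}\nu(B_{ar})/\nu(B_r)\le a^k$. Otherwise, iteration would give $\nu(B_{a^{-n}})=o(a^{-nk})$, contradicting the first relation.

For small $\theta$, the set $\{h<\theta\}$ lies between $\Theta\cap B_{\sqrt{\theta/(2C)}}$ and $B_{\sqrt{\theta/c}}$. Along a suitable sequence $\theta\downarrow0$, the $\nu$-average of $\Delta_x(f)$ over this set therefore tends to $\Delta_{x_0}(f)$. By assumption, that average is at most $\theta$. ∎

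## B Proofs of the Results in the Text

### Proof of Theorem 2.1

Conditioning on $X_j$ in (1) gives, for every regular score and every $t\in(0,1)$,
$$\mathbb ES(X_B,Y)-\mathbb ES(X_A,Y)=\int\phi\,d(\mu_A-\mu_B)-\int\langle v_t,\phi'\rangle\,dm_t. \tag{4}$$
The last integral does not depend on $t$. Furthermore,
$$\int\|v_t\|\,dm_t\le c_0:=\sum_j\mathbb E\|Y-X_j\|.$$

*Equivalence of (a) and (b).* Put $h=t-s$. Since $m_t-m_s=h(\mu_A-\mu_B)$,
$$\frac1h\int\phi\,d(m_{s,t}-m_s)=\int\phi\,d(\mu_A-\mu_B)+\int\frac{\phi(x-hv_t(x))-\phi(x)}h\,m_t(dx).$$
By convexity, the right side is at least the quantity in (4). By dominated convergence, it tends to that quantity as $s\uparrow t$. Lemma A.1 now gives the equivalence.

*A continuity estimate.* Let $Z_s\sim m_s$ and $Z_t\sim m_t$, and write $U_r=\langle Z_r,f\rangle$. Suppose that
$$|\mathbb E[G(U_t-U_s)]|\le c_0\|f\|(t-s)$$
for every function $G$ of $Z_s$ with $|G|\le1$. With $\gamma(u)=\sqrt{1+u^2}$, we obtain
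$$\mathbb E\big[\gamma(U_t)-\gamma(U_s)-\gamma'(U_s)(U_t-U_s)\big]\le C_f\,(t-s).$$
The integrand is nonnegative, and it is bounded away from zero on $\{|U_s|,|U_t|\le R,\ |U_t-U_s|\ge\eta\}$. Since $m_r\le\mu_A+\mu_B$, the laws of the $U_r$ are tight. Thus, for each $\eta>0$,
$$\mathbb P(|U_t-U_s|\ge\eta)\to0\quad\text{as }t-s\to0, \tag{5}$$
uniformly over all such pairs $(Z_s,Z_t)$.

*(b) implies (c).* Let $\pi_n$ be the projection onto the first $n$ coordinates. Let $s<t$ be consecutive points of the grid $2^{-n}\mathbb Z\cap[0,1)$. Strassen's theorem states that integrable laws on $\mathbb R^n$ in convex order admit a martingale coupling. It yields $(V,V')$ with $\mathbb E(V'\mid V)=V$, whose marginals are the projections of $m_s$ and $m_{s,t}$.

Given $(V,V')$, draw $Z_s$ from $m_s$ conditioned on $\pi_nZ_s=V$. Independently, draw $Z_t$ from $m_t$ conditioned on $\pi_n(Z_t-2^{-n}v_t(Z_t))=V'$. Then $\mathbb E(V'\mid Z_s)=\pi_nZ_s$.

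Concatenating these couplings gives a Markov chain $Z^n$ on the grid with $Z_t^n\sim m_t$. For $k\le n$, grid points $s<t$, and any bounded function $G$ of the chain up to time $s$,
$$\mathbb E[G\langle Z^n_t-Z^n_s,e_k\rangle]=2^{-n}\sum_{s<r\le t}\mathbb E[G\langle v_r(Z^n_r),e_k\rangle], \tag{6}$$
where $r$ runs over the grid. In particular, (5) holds for $f=e_k$, uniformly in $n\ge k$.

The marginals do not depend on $n$. By tightness, all finite-dimensional distributions at dyadic times therefore converge along a subsequence, with state space $\mathbb R^{\mathbb N}$. By (5), the limit process is uniformly continuous in probability. It extends to a process $Z$ on $[0,1]$ with $Z_t\sim m_t$. We take an $\mathcal H^*$-valued version that is progressively measurable for its completed natural filtration.

We claim that
$$\mathbb E[G\langle Z_t-Z_s,f\rangle]=\int_s^t\mathbb E[G\langle v_r(Z_r),f\rangle]\,dr. \tag{7}$$
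First let $f=e_k$, let $0<s<t<1$ be dyadic, and let $G$ be a bounded continuous function of the process at finitely many dyadic times up to $s$. The left side of (6) converges by uniform integrability.

For the right side, note that $r\mapsto\langle v_r,e_k\rangle$ is continuous from $[s,t]$ into $L^1(\mu_A+\mu_B)$. Indeed, the density of $m_r$ with respect to $\mu_A+\mu_B$ is affine in $r$ and at least $\min(s,1-t)$. We can thus approximate $\langle v_r,e_k\rangle$ in this space by $g(r,\cdot)$, uniformly in $r$, with $g$ bounded and uniformly continuous on $[s,t]\times\mathbb R^{\mathbb N}$. Since $m_r\le\mu_A+\mu_B$, this changes the right sides of (6) and (7) by an arbitrarily small amount, uniformly in $n$.

By (5), we may next round $r$ to a fixed fine dyadic grid, again with a uniformly small error. The resulting finite sums converge. This proves (7) in the special case.

Density extends (7) to all $f$. A monotone class argument extends it to all bounded $G$ that are measurable at time $s$. Finally, $L^1$-continuity of $r\mapsto\langle Z_r,f\rangle$ extends it to all $0\le s<t\le1$. This is (c).

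*(c) implies (a).* The process satisfies (7), and hence (5). Let $\phi$ be regular, and put $r_n=\lfloor nr\rfloor/n$. Apply the subgradient inequality and (7) on each interval $[i/n,(i+1)/n]$, and sum over $i$. This gives
$$\int\phi\,d(\mu_A-\mu_B)\ge\int_0^1\mathbb E\langle v_r(Z_r),\phi'(Z_{r_n})\rangle\,dr.$$
By (5), $\phi'(Z_{r_n})\to\phi'(Z_r)$ in probability. Since $\phi'$ is bounded, the right side converges to the last integral in (4). Thus (4) is nonnegative, and Lemma A.1 applies. ∎

### Proof of Theorem 3.1

The proof localizes (2) to a maximum principle. The link between maximum principles and Lévy–Khintchine operators is classical (Courrège, 1965). The use of convex polynomials in Step 2 follows Echeverría (1982).

Dominance always implies (2). Let $\nu_j$ be the law of $M_j$, and set $\nu=\nu_A+\nu_B$ and $p_j=d\nu_j/d\nu$. Define
$$\Delta_x=p_A(x)\,\mathbb P(Y\in\cdot\mid M_A=x)-p_B(x)\,\mathbb P(Y\in\cdot\mid M_B=x).$$
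For $f\in C_b$, and for regular scores with $f_i\in C_b$,
$$\int\Delta_x(f)\,\nu(dx)=0,\qquad \int\Delta_x(S(P_x,\cdot))\,\nu(dx)=\mathbb ES(F_A,Y)-\mathbb ES(F_B,Y). \tag{8}$$
Condition (2), applied to $(-f,-\theta)$, is the integral inequality in Lemma A.2 with $h=Kf$.

*Step 1: For type (L), condition (2) implies negative definiteness.* Suppose that $h(x)=\int e^{i\xi\cdot x}\sigma(d\xi)$ is real, where $\sigma$ is a compactly supported complex measure. Define
$$h^\sharp(y)=\int\frac{e^{i\xi\cdot y}}{\hat P(\xi)}\,\sigma(d\xi).$$
Then $h^\sharp$ is real, bounded and uniformly continuous, and $Kh^\sharp=h$.

Let $\omega(x)$ be the average of $1-\cos(\xi\cdot x)$ over $\xi$ in an open ball $\Omega$. The function $\omega(\cdot-x_0)$ satisfies (3). This follows from a Taylor expansion at zero, positivity away from zero, and the Riemann–Lebesgue lemma. Let $\mathcal D$ be spanned by the translates of $\omega^\sharp$ and the real trigonometric polynomials with rational frequencies. This space is separable in the supremum norm.

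Let $x_0$ be as in Lemma A.2, and put $g(x)=|\sum_lc_le^{i\xi_l\cdot(x-x_0)}|^2$, where the $\xi_l$ are rational and $\sum_lc_l=0$. Apply the lemma to $h=g+\kappa\,\omega(\cdot-x_0)$ and $f=h^\sharp$. Letting $\kappa\downarrow0$ gives $\Delta_{x_0}(g^\sharp)\le0$. In terms of
$$\chi_x(\xi)=\int\left(\frac{e^{i\xi\cdot(y-x)}}{\hat P(\xi)}-1\right)\Delta_x(dy),$$
this reads $\sum_{l,m}c_l\bar c_m\chi_{x_0}(\xi_l-\xi_m)\le0$. By continuity in $\xi$, the function $\chi_x$ is negative definite for $\nu$-almost every $x$. Hence so is
$$\Psi_A(E,\cdot)-\Psi_B(E,\cdot)=\int_E\chi_x\,\nu(dx).$$

*Step 2: For type (L), negative definiteness implies dominance.* Testing countably many frequencies and coefficients shows that $\chi_x$ is negative definite for $\nu$-almost every $x$. For such $x$, the Lévy–Khintchine formula (Sato, 1999, Theorem 8.1) gives the unique representation
$$\chi_x(\xi)=-i\beta\cdot\xi+\tfrac12\xi^\top Q\xi+\int\big(1-e^{i\xi\cdot z}+i\xi\cdot z\,\mathbf 1(|z|\le1)\big)\,\Pi(dz). \tag{9}$$
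Here $Q$ is positive semidefinite, and $\Pi$ is a nonnegative Lévy measure on $\mathbb R^d\setminus\{0\}$.

Let $g(z)=\sum_lc_le^{i\xi_l\cdot z}$ be nonnegative with $g(x)=0$. Then $\nabla g(x)=0$, and
$$\Delta_x(g^\sharp)=\sum_lc_le^{i\xi_l\cdot x}\chi_x(\xi_l)=-\tfrac12\operatorname{tr}(Q\nabla^2g(x))-\int g(x+z)\,\Pi(dz)\le0. \tag{10}$$

Trigonometric polynomials are dense in $\mathcal H$: extend a compactly supported continuous function periodically with a large period, and approximate the extension uniformly. By Lemma A.1, it suffices to consider a regular score whose $f_i$ are trigonometric polynomials.

The map $h=(Kf_1,\dots,Kf_m)$ takes values in a cube. On this cube, approximate $\Phi$ in $C^2$ by a polynomial, and add a small quadratic to retain convexity there. The values $S(P_x,y)$ change by a uniformly small amount. We may therefore assume that $\Phi$ is a polynomial that is convex on the cube. Then $H=\Phi\circ h$ and
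$$g_x=H-H(x)-\nabla\Phi(h(x))\cdot(h-h(x))$$
are trigonometric polynomials, with $g_x\ge0$ and $g_x(x)=0$. Moreover, $g_x^\sharp=H^\sharp+S(P_x,\cdot)$. Integrating (10) and using (8) gives $\mathbb ES(F_A,Y)\le\mathbb ES(F_B,Y)$.

*Step 3: For type (S), condition (2) implies dominance.* Take a regular score with $f_i\in C_b$. Put $H(x)=\phi(P_x)$ and $s_x=S(P_x,\cdot)$. The function $H+Ks_x\in C^2(\Theta)$ is nonnegative, and its value and gradient vanish at $x$.

Choose $\tau=(\tau_1,\dots,\tau_k)^\top$ and $q$ with components in $C_b$, such that $K\tau$ and $Kq$ are close in $C^2(\Theta)$ to $x\mapsto x$ and $x\mapsto|x|^2$. With $D$ denoting the Jacobian, define
$$L_xf=Kf(x)+DKf(x)\,[DK\tau(x)]^{-1}(\tau-K\tau(x))\in C_b.$$
Then $KL_xf$ and $Kf$ have the same value and gradient at $x$. Uniformly in $x$,
$$\|L_xf\|_\infty+\|KL_xf\|_{C^2}\le C\,(|Kf(x)|+|DKf(x)|).$$
Put $q_x=q-L_xq$. If the approximations are close enough, the Hessian of $Kq_x$ is at least the identity matrix on $\Theta$, for all $x$. Hence $Kq_x\ge|\cdot-x|^2/2$.

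Choose $g_n\in C_b$ with $\|Kg_n-H\|_{C^2}\le1/n$. The value and gradient of $K(g_n+s_x)$ at $x$ are then $O(1/n)$, uniformly in $x$. Set
$$f_{n,x}=g_n+s_x-L_x(g_n+s_x)+\frac{C'}n\,q_x,$$
so that
$$Kf_{n,x}=(H+Ks_x)+\big[Kg_n-H-KL_x(g_n+s_x)\big]+\frac{C'}n\,Kq_x.$$
The square bracket vanishes to first order at $x$ and has $C^2$-norm $O(1/n)$. For a large constant $C'$, independent of $n$ and $x$, the function $Kf_{n,x}$ therefore satisfies (3) at $x_0=x$.

All $f_{n,x}$ lie in the span of the countably many functions $1,f_i,\tau_i,q,g_n$. Lemma A.2 gives $\Delta_x(f_{n,x})\le0$ for $\nu$-almost every $x$. Hence $\Delta_x(g_n+s_x)\le C''/n$ for a constant $C''$. Integrate, use (8), and let $n\to\infty$. Lemma A.1 completes the proof. ∎

### Notes on the examples of type (S)

For the Poisson family, each $Kf$ is smooth. The functions $Kf$ include $e^{-x}$ times any polynomial, and these are dense in $C^2(\Theta)$.

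For $P_x(dy)=e^{x\cdot y-\Lambda(x)}\lambda(dy)$, each $Kf$ is again smooth. Letting $f$ concentrate at a point $y$ in the support of $\lambda$ shows that $x\mapsto e^{x\cdot y-\Lambda(x)}$ lies in the $C^2$-closure of the functions $Kf$. Differentiating in $y$ at an interior point of the support yields all polynomial multiples of one smooth positive function. These are dense.

### Proof of Corollary 3.2

Let $\Pi_A,\Pi_B$ be finite measures. By uniqueness in (9),
$$\xi\mapsto\int(1-e^{i\xi\cdot z})\,(\Pi_B-\Pi_A)(dz)\ \text{ is negative definite}\iff\Pi_A\le\Pi_B\ \text{ on }\mathbb R^d\setminus\{0\}. \tag{11}$$
The function $\Psi_A(E,\cdot)-\Psi_B(E,\cdot)$ has this form, with $\Pi_j=\mathbb P(M_j\in E,\ \eta_j\in\cdot)$. By Theorem 3.1, dominance is thus equivalent to the stated inequality on measurable rectangles. A monotone class argument extends the inequality to all Borel sets. ∎

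### Proof of Theorem 4.1

Write $P_x=\mathcal N(x,\Sigma_A)$ and $Q_x=\mathcal N(x,\Sigma_B)$. For a symmetric matrix $\Sigma$, write $\Sigma[\xi]=\xi^\top\Sigma\xi$, also for complex $\xi$.

*Sufficiency.* Case (i) is clear. In case (ii), put $W=g_B(M_B)+\eta$. Here $\eta\sim\mathcal N(0,\Gamma_B-\Sigma_A)$, $\varepsilon\sim\mathcal N(0,\Sigma_A)$ and $M_B$ are taken independent. Then $(M_B,W+\varepsilon)$ has the law of $(M_B,Y)$. Since $A$ is auto-calibrated, comparing characteristic functions shows that $W$ has the law of $M_A$. For every regular score, propriety yields
$$\mathbb ES(F_B,Y)=\mathbb E\int S(F_B,y)\,P_W(dy)\ge\mathbb E\int S(P_W,y)\,P_W(dy)=\mathbb ES(F_A,Y).$$

*Necessity.* Assume that $A$ dominates $B$, and take $w(y)=\exp(|y|^{3/2})$.

We construct scores from menus of payoff functions $u\in\mathcal H$. Each forecast $F\in\{P_x\}\cup\{Q_x\}$ measurably selects a member $u_F$ that maximizes $\int u\,dF$, and we set $S(F,y)=-u_F(y)$. This score is proper. In all menus below, $\|u_F\|$ grows at most quadratically in the mean of $F$, so the score is admissible. Hence the expected payoff of $A$ is at least that of $B$.

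*Step 1: If $\Sigma_A\ne\Sigma_B$, then $A$ is auto-calibrated.* Let $\mathcal C=\{\xi:\Sigma_B[\xi]>\Sigma_A[\xi]\}$ if this set is nonempty, and let $\mathcal C=\mathbb R^d\setminus\{0\}$ otherwise. Define $\sharp$ and $\omega$ as in the proof of Theorem 3.1, with $P=P_0$ and $\Omega\subset\mathcal C$. For $x_0\in\mathbb R^d$, $\xi\in\mathcal C$ and $\kappa>0$, put
$$h(x)=\big(1-\cos(\xi\cdot(x-x_0))\big)^2+\kappa\,\omega(x-x_0),\qquad u=\theta-h^\sharp.$$
We claim that, for all small $\theta>0$,
$$\mathbb E[u(Y)\mathbf 1(h(M_A)<\theta)]\ge0. \tag{12}$$

Suppose first that $\Sigma_B[\cdot]>\Sigma_A[\cdot]$ on $\mathcal C$. The first summand of $h$ contributes $\mathbb E(1-\cos(\xi\cdot(x-x_0)+N))^2\ge0$ to $\int h^\sharp dQ_x$, where $N\sim\mathcal N(0,(\Sigma_B-\Sigma_A)[\xi])$. The second contributes at least $\kappa$ times the average of $1-e^{-(\Sigma_B-\Sigma_A)[\cdot]/2}$ over $\Omega$, which is positive. Given the menu $\{0,u\}$ with $\theta$ small, $B$ thus always selects $0$. This proves (12).

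Otherwise, there is a vector $\zeta$ with $\Sigma_A[\zeta]>\Sigma_B[\zeta]$. Fix $R>\|u\|_\infty$ and put $\delta_n=e^{-n^2(\Sigma_A-\Sigma_B)[\zeta]/2}$. Add to the menu $\{0,u\}$ the functions
$$u_t(y)=Re^{n^2\Sigma_B[\zeta]/2}\cos(n\zeta\cdot y-t)-R\delta_n,\qquad t\in\mathbb R.$$
We have $\int u_t\,dP_x\le0$ and $\int u_t\,dQ_x=R(\cos(n\zeta\cdot x-t)-\delta_n)$. So we may let $A$ select from $\{0,u\}$ as before, while for large $n$, forecast $B$ selects $t=n\zeta\cdot M_B$.

The variable $\zeta\cdot(Y-M_B)$ is Gaussian. Hence $\mathbb E\cos(n\zeta\cdot(Y-M_B))\ge0$ for arbitrarily large real $n$. For these $n$, the expected payoff of $B$ is at least $-R\delta_n$, which tends to zero. Again, (12) follows.

Now apply Lemma A.2 with $\nu=\nu_A$ and $\Delta_x=\mathcal N(g_A(x),\Gamma_A)$, and let $\kappa\downarrow0$. Use the identity $2(1-\cos s)^2=3-4\cos s+\cos2s$. For $\nu_A$-almost every $x$, we obtain
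$$3-4\lambda\cos\alpha+\lambda^4\cos2\alpha\le0,\qquad\text{where }\lambda=e^{-(\Gamma_A-\Sigma_A)[\xi]/2},\quad\alpha=\xi\cdot(g_A(x)-x).$$
This holds for rational $\xi\in\mathcal C$, and by continuity for all $\xi\in\mathcal C$.

If $\alpha\ne0$, rescaling $\xi$ so that $|\alpha|=\pi$ makes the left side positive. Thus $\alpha=0$. The inequality becomes $(\lambda-1)^2(\lambda^2+2\lambda+3)\le0$, so $\lambda=1$. Since $\mathcal C$ is open and nonempty, $g_A(x)=x$ and $\Gamma_A=\Sigma_A$.

*Step 2: If $\Sigma_A=\Sigma_B$, then (i) holds or $A$ is auto-calibrated.* Put $D_j=\Gamma_j-\Sigma_j$. By Step 1 in the proof of Theorem 3.1, for $\nu$-almost every $x$ the function
$$\chi_x=p_A(x)(\gamma_A-1)-p_B(x)(\gamma_B-1),\qquad\gamma_j(\xi)=e^{i\xi\cdot(g_j(x)-x)-D_j[\xi]/2},$$
is negative definite. By (9), it grows at most quadratically.

Suppose that $D_A[\xi]<0$ for some $\xi$, and hence on an open cone. If $p_A(x)>0$, the growth bound forces
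$$\frac{p_B(x)\gamma_B(t\xi)}{p_A(x)\gamma_A(t\xi)}\to1\qquad\text{as }t\to\infty$$
for each $\xi$ in this cone. Therefore $D_A=D_B$, $g_A(x)=g_B(x)$ and $p_A(x)=p_B(x)$. This gives $\nu_A\le\nu_B$, so $\nu_A=\nu_B$ and (i) holds. The same argument applies with $A$ and $B$ interchanged.

It remains to consider positive semidefinite $D_A$ and $D_B$. Then $\gamma_j$ is the characteristic function of $N_{j,x}=\mathcal N(g_j(x)-x,D_j)$. By (11),
$$p_A(x)N_{A,x}\le p_B(x)N_{B,x}\qquad\text{on }\mathbb R^d\setminus\{0\}.$$
Suppose that $A$ is not auto-calibrated. Then either $D_A\ne0$, or the Gaussian vector $g_A(M_A)-M_A$ is almost surely nonzero. In both cases, $N_{A,x}(\{0\})=0$ for $\nu_A$-almost every $x$. Comparing total masses gives $p_A\le p_B$, and hence $p_A=p_B$, $\nu$-almost everywhere. Consequently $N_{A,x}=N_{B,x}$, and (i) holds.

*Step 3: If $A$ is auto-calibrated, then $\Gamma_B-\Sigma_A$ is positive semidefinite.* Suppose instead that $\Gamma_B[\xi]<\Sigma_A[\xi]$ for some $\xi$. After a common translation, we may assume that $\mathbb EY=0$. Write $G(x)=\xi\cdot g_B(x)=c+\beta\cdot x$. By auto-calibration, the expected payoff of $A$ from a menu equals $\mathbb E\max_u\int u\,dF_A$.

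*Case 1: $\Sigma_B[\xi]>\Gamma_B[\xi]$.* Consider the menu
$$u_t(y)=2tG(y)-t^2+Re^{n^2\Gamma_B[\xi]/2}\cos(n(\xi\cdot y-t)),\qquad t\in\mathbb R.$$
Under both $P_x$ and $Q_x$, the mean of $u_t$ differs from $2tG(x)-t^2$ by at most $R\delta_n$, where $\delta_n=e^{-an^2}$ for some $a>0$. Maximizers therefore exist and satisfy $(t-G(x))^2\le2R\delta_n$. We select the smallest one.

The expected payoff of $A$ is at most $\mathbb E[G(M_A)^2]+R\delta_n$. If $R\delta_n\le1$, the expected payoff of $B$ given $M_B=x$ is
$$2tG(g_B(x))-t^2+R\cos(n(G(x)-t))\ge-C(1+|x|^2)+R(1-n^2R\delta_n),$$
with $C$ independent of $R$ and $n$. Taking first $R$ and then $n$ large contradicts dominance.

*Case 2: $\Sigma_B[\xi]\le\Gamma_B[\xi]$.* For $\sigma\in\{-1,1\}$ and $t\in[0,2\pi]$, put $\zeta_\sigma=\sigma\beta+in\xi$ and
$$u_{\sigma,t}(y)=\sigma\,\xi\cdot y+R\,\operatorname{Re}\exp\big(\sigma c-it+\zeta_\sigma\cdot y-\Sigma_B[\zeta_\sigma]/2\big).$$
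Under $P_x$, the mean of the second term has absolute value at most
$$R\exp\big(|G(x)|+(\Sigma_A-\Sigma_B)[\beta]/2-n^2(\Sigma_A-\Sigma_B)[\xi]/2\big).$$
Since $\Sigma_A[\xi]>\Sigma_B[\xi]$, the expected payoff of $A$ tends to $\mathbb E|\xi\cdot M_A|$ as $n\to\infty$.

Under $Q_x$, the mean of $u_{\sigma,t}$ is $\sigma\,\xi\cdot x+Re^{\sigma G(x)}\cos(n\xi\cdot x-t)$. Hence $B$ selects $t=n\xi\cdot M_B$ modulo $2\pi$, together with
$$\sigma_R=\operatorname{sign}\big(\xi\cdot M_B+R\sinh G(M_B)\big),$$
where $\operatorname{sign}0=1$. With $D_B=\Gamma_B-\Sigma_B$, its expected payoff is
$$\mathbb E[\sigma_RG(M_B)]+Re^{-n^2D_B[\xi]/2}\,\mathbb E[V\cos(nU)],$$
where
$$V=\exp\big(\sigma_RG(g_B(M_B))+D_B[\beta]/2\big),\qquad U=G(M_B)-\xi\cdot M_B+\sigma_R\,\beta^\top D_B\xi.$$
Neither $U$ nor $V$ depends on $n$, and $V$ is positive and integrable. The average of $\mathbb E[V\cos(nU)]$ over $n\in[0,N]$ tends to $\mathbb E[V\mathbf 1(U=0)]\ge0$ as $N\to\infty$. Since $D_B[\xi]\ge0$, the second term of the payoff has a nonnegative limit superior.

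Dominance thus gives $\mathbb E|\xi\cdot M_A|\ge\mathbb E[\sigma_RG(M_B)]$. Letting $R\to\infty$, we obtain
$$\mathbb E|\xi\cdot M_A|\ge\mathbb E|G(M_B)|.$$
But $\xi\cdot M_A$ and $G(M_B)$ are centered normal variables with variances
$$\mathbb V(\xi\cdot Y)-\Sigma_A[\xi]<\mathbb V(\xi\cdot Y)-\Gamma_B[\xi],$$
which is a contradiction. This proves Step 3.

By Steps 1 and 2, either (i) holds or $A$ is auto-calibrated. In the latter case $\Gamma_A=\Sigma_A$, and Step 3 gives (ii). ∎
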